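# The Vogel–Fulcher law from mobile hot spots

Claude

*Autonomous unpublished manuscript*

*Melting on the Nishimori line in a lattice of large cells*

**Abstract.** We study heat-bath dynamics for a $\pm J$ Ising multi-spin glass on the Nishimori line, built from cells of $N$ spins on $\mathbb Z^d$ with interactions between neighbouring cells. Let $d\ge3$, let $N$ be large, and let $T$ exceed the Kauzmann temperature $T_K$ by an amount between a constant times $N^{-1/3}$ and a small constant. We prove that the equilibrium relaxation time of the infinite system satisfies $\log\tau\asymp N(T-T_K)^{-(d-2)}$. In three dimensions this is the Vogel–Fulcher and Adam–Gibbs law, with upper and lower bounds that differ by a constant factor in the exponent. In the same regime the point-to-set length is of order $(T-T_K)^{-1}$. Cavities larger than a constant times this length, up to an exponentially large size, relax with the exponent $d-1$ of nucleation theory. The bulk is faster because it contains rare hot spots that can move. The limit $T\to T_K$ at fixed $N$ is not treated.

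---

The relaxation time of a fragile liquid is usually described by the Vogel–Fulcher law $\log\tau\propto1/(T-T_K)$, or by the Adam–Gibbs relation $\log\tau\propto1/\Sigma$, where $\Sigma$ is the configurational entropy [1]. Can such a law be derived from a three-dimensional Hamiltonian with local dynamics? Why should the exponent be one?

The random first order theory [2,3] answers with two exponents. A region of size $\ell$ has entropy $\Sigma\ell^d$ and is pinned by a surface term $\ell^\theta$, so it can rearrange once $\ell\sim\Sigma^{-1/(d-\theta)}$. If the barrier is $\ell^\psi$, then $\log\tau\sim\Sigma^{-\psi/(d-\theta)}$. Nucleation arguments suggest $\psi\ge\theta$, and the exponent one is obtained by postulating $\psi=\theta=d/2$.

Krzakala and Zdeborová [4] proposed to examine these questions on the Nishimori line, where the equilibrium dynamics coincides with the melting of the ordered configuration [5]. They asked for a finite-dimensional model with a Vogel–Fulcher divergence, and whether $\theta=d/2$. They also left open how nucleation and growth combine in the presence of disorder, and suggested the Kac limit as a place to compute barriers.

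The available answers conflict. Instanton calculations in the Kac limit give $\psi=\theta=d-1$, and hence $\log\tau\sim\Sigma^{-2}$ in three dimensions [6,7]. Simulations of soft spheres gave $\theta=2$ and $\psi=1$ [8], which restores the Vogel–Fulcher law but violates $\psi\ge\theta$. Biroli and Bouchaud [9] list the small value of $\psi$, and its relation to facilitation, among the open problems of the theory. The general rigorous bounds of Montanari and Semerjian [10] only place $\tau$ between $c\ell$ and $e^{C\ell^d}$.

In this work we determine the exponents for an Ising model on the Nishimori line with $N$ spins per lattice site. The parameter $N$ plays the role of the Kac volume, and we require $N$ large and $N^{-1/3}\lesssim T-T_K\ll1$. In this regime, for $d\ge3$, we prove that

$$\theta=d-1,\qquad \psi=d-1\ \text{ in a cavity},\qquad \psi=d-2\ \text{ in the bulk}.$$

In three dimensions the bulk therefore obeys the Vogel–Fulcher law, with $\theta=2$ and $\psi=1$. We know of no earlier two-sided proof of this law for the equilibrium dynamics of a glassy Hamiltonian, even in a limit of Kac type.

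Several ingredients have precedents. Fluctuating barriers and facilitation are discussed in [9,11], and [9] describes qualitatively how relaxation may spread from regions with unusually low barriers. Franz [6] found the exponent $d-2$ for an instanton of the *annealed* two-replica potential, but left its dynamical meaning open and expected the quenched instanton to govern relaxation. Rare regions are known to catalyse nucleation in the dilute Ising model [12]. Bisection and nested mobile droplets come from the theory of kinetically constrained models [13], although our dynamics has no constraints. Finite domains that relax more slowly than the bulk also occur in the triangular plaquette model as $T\to0$ [14].

Section I defines the model and states the results. Section II proves the lower bounds on the relaxation time. Section III shows that a hot spot can move, and Section IV deduces the upper bounds. The last section discusses what remains open.

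## I. When melting follows the Vogel–Fulcher law

### A. A multi-spin model with large cells

Fix $d\ge3$. Each site of $\mathbb Z^d$ is a *cell* of $N$ Ising spins, and so has $q=2^N$ states. For every nearest-neighbour edge $e$ and every $\alpha=1,\dots,N$, let $A_{e,\alpha}$ be a uniformly random subset of the $2N$ spins at the ends of $e$. Let $J_{e,\alpha}$ equal $+1$ with probability $\rho$ and $-1$ otherwise. All these choices are independent. Writing $S_A=\prod_{i\in A}S_i$, the Hamiltonian is

$$\mathcal H=-\sum_e\sum_{\alpha=1}^N J_{e,\alpha}\,S_{A_{e,\alpha}}. \tag{1}$$

This is a $\pm J$ model of the kind considered in [4], with about $N$ spins in each interaction. It is also a relative of the chain of random energy models in [15]. We stay on the Nishimori line $2\rho-1=\tanh\beta=:b$.

Set

$$I(b)=\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b),\qquad \Sigma(T)=\log2-d\,I(b).$$

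Here $\Sigma$ is the annealed entropy per spin, which plays the role of the configurational entropy. It vanishes at a unique temperature $T_K$, with $T_K\approx1.28$ for $d=3$. Let $b_K=\tanh(1/T_K)$ and write

$$b=(1-\delta)\,b_K.$$

For small $|\delta|$, the quantities $\delta$, $\Sigma$ and $T-T_K$ have the same sign and are comparable.

Start from all spins $+1$. Update each spin in $\Lambda_R=\{-R,\dots,R\}^d$ at rate one with the heat-bath rule, and keep the other spins fixed. Let $m_R(t)$ be the mean of one spin of the cell $0$ at time $t$, averaged over the dynamics and the disorder. We allow $R=\infty$. As recalled below, $m_R(t)$ is also the equilibrium autocorrelation in a cavity, and $m_R(\infty)$ is the point-to-set correlation. The relaxation time is $\tau_R=\inf\{t:m_R(t)\le1/e\}$.

### B. Time and length scales

Constants $c,C,\delta_0$ are positive and depend only on $d$; the values of $c$ and $C$ may change from line to line. We always take $N$ sufficiently large. The symbol $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the other parameters.

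**Theorem 1 (bulk).** *Let $d\ge3$ and $N^{-1/3}\le\delta\le\delta_0$. Then*

$$m_\infty(t)=\begin{cases}1-o(1)&\text{if } t\le\exp(cN\delta^{2-d}),\\ o(1)&\text{if } t\ge\exp(CN\delta^{2-d}).\end{cases}$$

*In particular, for $d=3$ and in this range of temperatures,*

$$\frac{cN}{T-T_K}\le\log\tau_\infty\le\frac{CN}{T-T_K}.$$

**Theorem 2 (cavities and the frozen side).** *Let $d\ge3$ and $N^{-1/3}\le|\delta|\le\delta_0$.*

*(a) If $\delta<0$, then $m_R(t)=1-o(1)$ for all $R\le\infty$ and all $t$.*

*(b) If $\delta>0$ and $R\le c/\delta$, then $m_R(t)=1-o(1)$ for all $t$.*

*(c) If $\delta>0$ and $C/\delta\le R\le\exp(cN\delta^{2-d})$, then $m_R(t)=1-o(1)$ for $t\le\exp(cN\delta^{1-d})$, and $m_R(t)=o(1)$ for $t\ge\exp(CN\delta^{1-d})$.*

*(d) If $\delta>0$ and $R\ge\exp(CN\delta^{2-d})$, the conclusion of Theorem 1 holds for $m_R$.*

Part (a) shows that the Vogel–Fulcher temperature is the actual freezing temperature, up to a window of order $N^{-1/3}$. Parts (b)–(d) give a point-to-set length $\ell\asymp1/\delta$, which means $\theta=d-1$.

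The exponent $d-2$ has a simple origin. A region of size $L$ whose energy corresponds to a temperature higher by $h$ occurs with probability about $e^{-Nh^2L^d}$. Its extra entropy $NhL^d$ beats the surface term $NL^{d-1}$ when $h\sim1/L$. Such a hot spot thus costs only $NL^{d-2}$. However, the nearest hot spot of size $\ell$ is exponentially far away, and the material it melts freezes again. The main task is to prove that it can travel through typical material at no greater order of cost.

### C. The Nishimori line with a local temperature

Write $\omega=(A,J)$ for the disorder. Let $\mathbb P$ be the following law of $(\omega,S)$. The spins are independent and uniform, the sets $A_{e,\alpha}$ are as above, and

$$J_{e,\alpha}=\xi_{e,\alpha}S_{A_{e,\alpha}},$$

where the $\xi_{e,\alpha}$ are independent signs of mean $b$.

A *profile* $\varphi$ assigns to each edge a *heat* $\varphi_e\in[-\delta_0,1]$. We define $\mathbb P^\varphi$ in the same way, with $\xi_{e,\alpha}$ of mean $(1-\varphi_e)b_K$. Thus $\mathbb P=\mathbb P^\delta$, and heat $1$ switches an edge off. Profiles serve only to describe fluctuations; the dynamics always runs at temperature $T$.

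Let $[\,\cdot\,]_{1/2}$ denote the average over unbiased disorder, $\rho=1/2$, and put

$$w_e^\varphi(s)=\prod_{\alpha=1}^N\bigl(1+(1-\varphi_e)b_KJ_{e,\alpha}s_{A_{e,\alpha}}\bigr).$$

Then $e^{-CN}\le w^\varphi_e\le q$ and $[w^\varphi_e(s)]_{1/2}=1$. If $s$ and $s'$ differ on a cell of $e$, then $(Js_A,Js'_A)$ is uniform on $\{\pm1\}^2$ for each interaction of $e$. Hence *$w_e^\varphi(s)$ and $w_e^\varphi(s')$ are independent under unbiased disorder*.

For a finite set of cells $D$, let $E(D)$ be the set of edges meeting $D$. Fix a boundary condition outside $D$, which we omit from the notation, and define

$$\nu_D^\varphi(s)=q^{-|D|}\prod_{e\in E(D)}w_e^\varphi(s),\qquad Z_D^\varphi=\sum_s\nu_D^\varphi(s),\qquad \mu_D^\varphi=\frac{\nu_D^\varphi}{Z_D^\varphi},$$

$$\mathbb E_D^\varphi\,g=\Bigl[\sum_s\nu_D^\varphi(s)\,g(\omega,s)\Bigr]_{1/2}.$$

Since $w_e^\varphi$ is the likelihood ratio of the couplings on $e$, two facts follow.

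**(F1)** Under $\mathbb P^\varphi$, given the spins outside $D$ and the disorder outside $E(D)$, the remaining variables are distributed according to $\mathbb E^\varphi_D$. The law of the given variables does not depend on the heats on $E(D)$.

**(F2)** Given $\omega$ and the spins outside $D$, the spins in $D$ have law $\mu_D^\varphi$. The law of the given variables has density $Z_D^\varphi$ with respect to their law when $E(D)$ is switched off. Under that last law, the disorder on $E(D)$ is unbiased and independent of everything else.

The measure $\mu_D^\delta$ is the Gibbs measure of (1). The heat-bath semigroup $P_t$ in $\Lambda_R$ is therefore reversible for $\mathbb P$. Under $\mathbb P$, the product $S(t)S(0)$ evolves from all spins $+1$ with the couplings $\xi$. This gives the identity of [4,5]: if $f$ is the chosen spin of the cell $0$, then

$$m_R(t)=\mathbb E\,[f\,P_tf]. \tag{2}$$

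It suffices to work with finite $R$. Couple the dynamics in $\Lambda_R$ and $\Lambda_{R'}$, with $R'\ge R$, using the same clocks and random numbers. A discrepancy can reach the origin only along a path of $R$ cells whose clocks ring in order, so

$$|m_{R'}(t)-m_R(t)|\le2(2dNt)^R/R!. \tag{3}$$

## II. Why melting cannot be faster

In this section $N^{-1/3}\le|\delta|\le\delta_0$. Call an integer $k\ge1$ *subcritical* if $\Sigma k^{1/d}\le1/8$. Every $k$ is subcritical when $\delta<0$. Put

$$a_k=k^{1-1/d}+|\Sigma|k,\qquad u_k=e^{-cNa_k^2/k},\qquad v_k=e^{-cNa_k}.$$

We have $a_k\le2k$ and $Na_k^2/k\ge N\Sigma^2k\ge cN^{1/3}k$. Consequently a factor $e^{Ck}$ can be absorbed into $u_k$ or $v_k$ by decreasing $c$.

A *droplet* of a pair of configurations is a connected component of the set of cells where they differ.

**Lemma 3.** *Let $W$ be a connected set of subcritical size $k$. There is an event "$S$ is stable on $W$", depending on $(\omega,S)$, which fails with probability at most $u_k$. Moreover, whenever $(\omega,S)$ and $(\omega,S')$ both have law $\mathbb P$,*

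$$\Pr(S\text{ is stable on }W,\ W\text{ is a droplet of }(S,S'))\le v_k.$$

*Proof.* Consider the ratio

$$Y(W)=\frac{\sum_s\prod_{e\in E(W)}w^\delta_e(s)}{\prod_{e\in E(W)}w^\delta_e(S)},$$

where $s$ ranges over the configurations that differ from $S$ exactly on $W$. Given $S$ and $\xi$, each product in the numerator has mean one over the sets $A$. The numerator therefore exceeds $q^ke^y$ with probability at most $e^{-y}$.

The logarithm of the denominator is a sum of $N|E(W)|\le2dNk$ independent bounded terms of mean $I(b)$. By Hoeffding's inequality it falls below its mean by $y$ with probability at most $e^{-cy^2/(Nk)}$. The edge-isoperimetric inequality gives $|E(W)|\ge dk+dk^{1-1/d}$. Also $dI(b)\ge1/2$ when $\delta_0$ is small. Hence

$$k\log q-NI(b)|E(W)|\le N\Sigma k-\tfrac12Nk^{1-1/d}\le-\tfrac13Na_k.$$

Taking $y=Na_k/12$ gives $\mathbb P(Y(W)>e^{-Na_k/6})\le2e^{-cNa_k^2/k}$. This estimate did not use connectedness.

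For given disorder and boundary condition, call a configuration $s$ on $W$ *stable* if $\mu_W^\delta$ gives mass at most $v_k$ to the configurations differing from $s$ in at least $k/4$ cells. Apply the estimate to all subsets of $W$ of size at least $k/4$. There are at most $2^k$ of them, so $S$ is stable except with probability $u_k$.

Since $v_k<1/2$, any two stable configurations differ in fewer than $k/2$ cells. If there is a stable configuration, fix one and call it $s_*$. A configuration that differs everywhere on $W$ from *some* stable configuration differs from $s_*$ in more than $k/2$ cells. The set of all such configurations therefore has $\mu_W^\delta$-mass at most $v_k$.

If $W$ is a droplet, $S$ and $S'$ induce the same boundary condition on $W$. If in addition $S$ is stable, $S'$ belongs to the set just described. Now apply (F2) to $S'$. ∎

At most $e^{Ck}$ connected sets of size $k$ contain a given cell. Take $S=S(0)$ and $S'=S(t)$. The probability that the origin lies in a droplet of subcritical size is at most

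$$\sum_ke^{Ck}(u_k+v_k)=o(1). \tag{4}$$

In cases (a) and (b) of Theorem 2, with $R$ finite, every droplet is subcritical. These cases follow from (2), (3) and (4).

Now let $\delta>0$, and let $k_*\asymp\delta^{-d}$ be the largest subcritical size. One update joins at most $2d$ droplets and one cell. Before a droplet larger than $k_*$ appears, there must therefore be one with size in $[k_*/2d,k_*]$. Conditionally on the clocks, the system has law $\mathbb P$ after each update, and the mean number of updates by time $t$ is $N|\Lambda_R|t$. The probability that such a droplet appears by time $t$ is thus at most

$$|\Lambda_R|\sum_{k_*/2d\le k\le k_*}e^{Ck}\bigl(u_k+N|\Lambda_R|\,t\,v_k\bigr)\le|\Lambda_R|\,e^{-cN\delta^{2-d}}+|\Lambda_R|^2\,t\,e^{-cN\delta^{1-d}}.$$

Together with (4), this proves the first assertion of Theorem 2(c).

Finally take $R=\lfloor\exp(cN\delta^{2-d})\rfloor$ and $t\le R/(20dN)$ in (3). This proves the first line of Theorem 1, and its counterpart in Theorem 2(d).

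## III. How a hot spot moves

From now on $N^{-1/3}\le\delta\le\delta_0$. Put

$$\varepsilon=e^{-N^{1/4}},\qquad L_k=2^{k+2},$$

and define $n$ by $2^{-n-1}\le\delta<2^{-n}$. Then $2/\delta\le L_n<4/\delta$. All profiles now take values in $\{\delta,2^{-n},\dots,\tfrac12,1\}$, and $\vee$ denotes the pointwise maximum.

### A. Regions that forget their boundary

We first show that a region of size $L$ with heat at least $2/L$ has partition function close to one. This is a local form of quiet planting [16]. The condition on subsets is analogous to Spencer's condition for counting extensions in random graphs [17].

**Lemma 4.** *Let $L=L_k$ with $k\le n$. Let $(D,E)$ be either*

*(i) a box with all sides in $[L,8L]$, and $E=E(D)$; or*

*(ii) the layer of $L^{d-1}$ cells adjacent to one face of a cube $Q$ of side $L$, and $E=E(D)\setminus E(Q)$.*

*Suppose $\varphi\ge2/L$ on $E$, and let $\nu(s)=q^{-|D|}\prod_{e\in E}w_e^\varphi(s)$. Let $h$ be a function of the spins in $D$ alone, with $|h|\le1$ and uniform average $\bar h$. Then, for every boundary condition,*

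$$\bigl[\,|\nu(h)-\bar h|\,\bigr]_{1/2}\le\varepsilon.$$

*Proof.* Say that $W\subset D$ *closes* an edge $e\in E$ if $e\cap D\subset W$. On a coordinate line of $D$, a proper subset of $j$ cells closes at most $j$ edges of that line. The whole line closes one more edge than it has cells. In case (ii), each cell also has exactly one edge of $E$ in the normal direction. In both cases, therefore, $W$ closes at most $d(1+1/L)|W|$ edges.

Under $\mathbb P^\varphi$, the variable $\log w_e^\varphi$ is a sum of $N$ independent bounded terms. By convexity of $I$, each has mean

$$I((1-\varphi_e)b_K)\le(1-2/L)\,\frac{\log2}{d}.$$

Let $M=q^{(1-3/(2L))/d}$, and define $\tilde\nu$ by replacing each $w_e^\varphi$ by $\tilde w_e=w_e^\varphi\mathbf 1\{w_e^\varphi\le M\}$. Hoeffding's inequality shows that the mean mass removed is at most $|E|e^{-cN/L^2}$.

Suppose $s$ and $s'$ agree exactly on $W$. On an edge not closed by $W$, the weights $\tilde w_e(s)$ and $\tilde w_e(s')$ are independent, with means at most one. On a closed edge their product has mean at most $M$. If $W$ is empty, the two full products are independent. The fraction of pairs that agree on $W$ is $q^{-|W|}$, so

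$$\operatorname{Var}\tilde\nu(h)\le\sum_{W\ne\emptyset}q^{-|W|}M^{d(1+1/L)|W|}\le\bigl(1+q^{-1/(2L)}\bigr)^{|D|}-1.$$

Since $[\nu(h)]_{1/2}=\bar h$ and $L\le4N^{1/3}$, the claim follows. ∎

### B. Comparing profiles

A *test function* on $D$ is a function $g(\omega,s)\in[0,1]$ of the disorder on $E(D)$ and the spins in $D$. Its gradient is

$$\nabla g(\omega,s)=\sum_{s'}|g(\omega,s)-g(\omega,s')|,$$

where $s'$ ranges over the configurations differing from $s$ in exactly one cell of $D$. For profiles on $E(D)$ and $B\ge0$, define

$$\operatorname{ex}(\chi|\zeta)=\sum_e(\chi_e^2-\zeta_e^2)_+,\qquad \mathcal G_D(\zeta,B)=q^B\sum_{\chi:\ \operatorname{ex}(\chi|\zeta)\le B}\mathbb E_D^\chi\,\nabla g.$$

We call $\operatorname{ex}$ the *excess*. One should think of $NB$ as a free-energy barrier. The excess satisfies the triangle inequality, so

$$\mathcal G_D(\zeta',B)\le\mathcal G_D\bigl(\zeta,B+\operatorname{ex}(\zeta'|\zeta)\bigr). \tag{5}$$

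Let $K\ge1$. Two profiles $\varphi,\varphi'$ are *$(K,B)$-linked in $D$* if, for every boundary condition and every test function,

$$|\mathbb E_D^\varphi g-\mathbb E_D^{\varphi'}g|\le K\bigl(\varepsilon+\mathcal G_D(\varphi\vee\varphi',B)\bigr).$$

A profile $\varphi$ is *$(K,B)$-mixing in $D$* if, for every boundary condition and every test function, there is a function $\kappa(\omega)\in[0,1]$ with

$$\mathbb E_D^\varphi|g-\kappa|\le K\bigl(\varepsilon+\mathcal G_D(\varphi,B)\bigr).$$

We shall use three rules.

**(R1) Enlarging the region.** Let $D'\subset D$. If $\varphi=\varphi'$ outside $E(D')$ and their restrictions are linked in $D'$, then they are linked in $D$ with the same constants. This follows by conditioning as in (F1). Similarly, mixing in $D'$ gives the mixing inequality in $D$, with $\kappa$ also depending on the spins in $D\setminus D'$.

**(R2) Chains.** Suppose consecutive members of $\varphi^0,\dots,\varphi^j$ are $(K,B)$-linked, and each $\varphi^{i-1}\vee\varphi^i$ has excess at most $B'$ over $\varphi^0\vee\varphi^j$. Then $\varphi^0$ and $\varphi^j$ are $(jK,B+B')$-linked, by (5).

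**(R3) Transfer of mixing.** Suppose $\varphi'$ is $(K,B)$-mixing and $(K,B)$-linked to $\varphi$. Apply the link to $|g-\kappa|$, whose gradient is at most $\nabla g$. With the same $\kappa$ we get

$$\mathbb E_D^\varphi|g-\kappa|\le2K\bigl(\varepsilon+\mathcal G_D(\varphi\vee\varphi',B)\bigr).$$

In particular, $\varphi$ is $(2K,B+\operatorname{ex}(\varphi'|\varphi))$-mixing.

### C. Heating one more layer

The next lemma is the elementary growth step. Suppose a cube can switch off any one of its boundary edges by internal rearrangements. Then the adjacent layer can be changed as if the cube were absent, and the only interface to be paid for has dimension $d-2$.

**Lemma 5.** *Let $Q$ be a cube of side $L=L_k$, with $k\le n$. Let $F$ be the layer adjacent to one face, and let $U=Q\cup F$. Let $\varphi,\varphi'\ge2/L$ be profiles on $E(U)$ that agree on $E(Q)$. For $x\in F$, let $\varphi^x$ be $\varphi$ with the edge from $x$ to $Q$ switched off.*

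*If $\varphi$ and $\varphi^x$ are $(K,B)$-linked in $Q$ for every $x\in F$, then $\varphi$ and $\varphi'$ are $(CKL^{d-1},\,B+CL^{d-2})$-linked in $U$.*

*Proof.* Let $g$ be a test function on $U$ and put $E_F=E(U)\setminus E(Q)$. Fix the disorder on $E_F$. For a configuration $r$ on $F$, regarded as part of the boundary condition of $Q$, set

$$G(r)=\mathbb E_Q^\varphi\,g,\qquad \Gamma(r)=q^B\sum_{\operatorname{ex}(\chi|\varphi)\le B+1}\mathbb E_Q^\chi\,\nabla g.$$

Here $\chi$ is a profile on $E(Q)$, while the gradient is taken in $U$.

Let $r,r'$ differ only at $x$. Under $\mathbb E_Q^{\varphi^x}$, the law of the spins in $Q$ and the disorder on $E(Q)$ is the same for $r$ and $r'$. The two corresponding averages of $g$ thus differ by at most $\Gamma(r)$. Using the assumed link once for $r$ and once for $r'$ gives

$$|G(r)-G(r')|\le2K\bigl(\varepsilon+\Gamma(r)+\Gamma(r')\bigr). \tag{6}$$

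For a profile $\chi$ on $E_F$, write $\nu^\chi(r)=q^{-|F|}\prod_{e\in E_F}w_e^\chi(r)$, with total mass $Z^\chi$ and normalization $\mu^\chi$. Then

$$\mathbb E_U^\varphi g=[\nu^\varphi(G)]_{1/2},\qquad \mathbb E_U^{\varphi'}g=[\nu^{\varphi'}(G)]_{1/2}.$$

By Lemma 4(ii), replacing $\nu$ by $\mu$ changes each expression by at most $\varepsilon$.

We compare $\mu^\varphi(G)$ and $\mu^{\varphi'}(G)$ by canonical paths [18]. Let $F_i$ consist of the first $i$ cells of $F$ in lexicographic order, and let $C_i$ be the set of edges between $F_i$ and $F\setminus F_i$. Then $|C_i|\le2L^{d-2}$. Given $r,r'$, let $r^i$ equal $r'$ on $F_i$ and $r$ elsewhere, and let $\bar r^i$ be the opposite choice.

Let $\chi_i$ equal $1$ on $C_i$, $\varphi'$ on the other edges meeting $F_i$, and $\varphi$ on the rest of $E_F$. Define $\bar\chi_i$ by exchanging $\varphi$ and $\varphi'$. Since every weight is at most $q$,

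$$\nu^\varphi(r)\,\nu^{\varphi'}(r')\le q^{2|C_i|}\,\nu^{\chi_i}(r^i)\,\nu^{\bar\chi_i}(\bar r^i). \tag{7}$$

Consider the event that $Z^\varphi,Z^{\varphi'}\ge1/2$ and $Z^{\bar\chi_i}\le q$ for all $i$. Each $Z^{\bar\chi_i}$ has mean one. By Lemma 4 and Markov's inequality, the event fails with probability at most $5\varepsilon$ under unbiased disorder.

The map $(r,r')\mapsto(r^i,\bar r^i)$ is a bijection. On the above event, (7) therefore bounds the law of $r^i$ under $\mu^\varphi\otimes\mu^{\varphi'}$ by $4q^{2|C_i|+1}\nu^{\chi_i}$. Summing (6) along the path $r^0,r^1,\dots$ yields

$$|\mathbb E_U^\varphi g-\mathbb E_U^{\varphi'}g|\le(7+2K|F|)\,\varepsilon+16K\sum_{i=0}^{|F|}q^{2|C_i|+1}\,[\nu^{\chi_i}(\Gamma)]_{1/2}.$$

A profile $\chi$ occurring in $\Gamma$, combined with $\chi_i$, is a profile on $E(U)$ with excess at most $B+1+|C_i|$ over $\varphi\vee\varphi'$. Each term of the last sum is therefore at most $\mathcal G_U(\varphi\vee\varphi',B+2|C_i|+1)$. ∎

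### D. Moving a hot spot

A *spot of order $k$* is a sequence of cubes $Q_0\subset\dots\subset Q_k$, where $Q_j$ has side $L_j$. Its profile $\sigma$ is the smallest one that is at least $2^{-j}$ on $E(Q_j)$ for every $j$. A profile *contains* the spot if it dominates $\sigma$. A spot of order $-1$ is empty and has the constant profile $\delta$.

A *$k$-box* is a box with all sides in $[L_k,8L_k]$. For a $k$-box $D$, let $\mathcal P_k(D)$ be the set of profiles on $E(D)$ that are at least $2^{-k-1}=2/L_k$ and contain a spot of order $k$ lying in $D$.

Adding a spot of order at most $k$, or raising the heat to $2^{-k}$ on a whole $k$-box, produces an excess of at most

$$C\sum_{j\le k}4^{-j}L_j^d\le CL_k^{d-2}. \tag{8}$$

The cost of heating a volume is thus of the same order as the cost of the interface in Lemma 5.

**Proposition 6.** *Let $0\le k\le n$ and let $D$ be a $k$-box. Any two profiles in $\mathcal P_k(D)$ are $(K_k,B_k)$-linked in $D$, with $K_k\le e^{C(k+1)^2}$ and $B_k\le CL_k^{d-2}$.*

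*Proof.* We use induction on $k$, through the following statement about a cube $Q$ of side $L_k$.

$(*)$ Any two profiles on $E(Q)$ containing spots of order $k$ with outer cube $Q$ are $(K_{k-1},B_{k-1})$-linked in $Q$.

For $k\ge1$ these profiles form $\mathcal P_{k-1}(Q)$, so $(*)$ is the induction hypothesis. For $k=0$ the only such profile is the constant $1$, and we set $K_{-1}=1$, $B_{-1}=0$.

Let $\varphi,\varphi'\in\mathcal P_k(D)$ and $\zeta=\varphi\vee\varphi'\vee2^{-k}$. We construct a chain from $\varphi$ to $\zeta$.

Let $Q^0$ be the outer cube of a spot of order $k$ in $\varphi$. Choose cubes $Q^0,Q^1,\dots,Q^{j_*}=Q^0$ inside $D$ that cover $D$, each a unit translate of the previous one, with $j_*\le2|D|$. For $j<j_*$, let $\sigma^j$ be a spot of order $k-1$ in $Q^j\cap Q^{j+1}$. Let $\sigma^{j_*}$ be the spot of $\varphi$ with its outer cube removed. Let $\zeta^j$ equal $\zeta$ on $E(Q^0\cup\dots\cup Q^j)$ and $\varphi$ elsewhere. The chain is

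$$\varphi,\quad\zeta^0\vee\sigma^0,\quad\zeta^1\vee\sigma^0,\quad\zeta^1\vee\sigma^1,\quad\dots,\quad\zeta^{j_*}\vee\sigma^{j_*}=\zeta.$$

Its steps are of two kinds.

1. The first step, and each step from $\zeta^j\vee\sigma^{j-1}$ to $\zeta^j\vee\sigma^j$, changes only edges meeting the current cube. Both profiles contain a spot of order $k$ with that outer cube, so $(*)$ applies.

2. The step from $\zeta^j\vee\sigma^j$ to $\zeta^{j+1}\vee\sigma^j$ changes only edges of $E(Q^{j+1})\setminus E(Q^j)$. Lemma 5 applies with $Q=Q^j$ and $F=Q^{j+1}\setminus Q^j$. Its hypothesis is supplied by $(*)$.

By (R1), all these links hold in $D$. Build a chain from $\varphi'$ to $\zeta$ in the same way, and join the two. The maximum of two consecutive profiles is at most $\zeta$ with two spots added. By (8), its excess over $\varphi\vee\varphi'$ is at most $CL_k^{d-2}$. Rule (R2) now gives

$$K_k\le CL_k^{2d}K_{k-1},\qquad B_k\le B_{k-1}+CL_k^{d-2}.$$

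The stated bounds follow, since $d\ge3$. ∎

### E. A hot spot equilibrates its box

**Proposition 7.** *Let $0\le k\le n$ and let $D$ be a $k$-box. Every $\varphi\in\mathcal P_k(D)$ is $(e^{C(k+1)^2},\,CL_k^{d-2})$-mixing in $D$.*

*Proof.* By Proposition 6 and (R3), it suffices to prove mixing for one profile of $\mathcal P_k(D)$ whose excess over $\varphi$ is at most $CL_k^{d-2}$.

For $k=0$, use the constant profile $1$. The cells are then independent and uniform. Resampling them one at a time bounds the mean distance of $g$ from its spin average by the mean of $\nabla g$.

Let $k\ge1$. If all sides of $D$ are at most $4L_k$, then $D$ is a $(k-1)$-box. We use $\varphi\vee2^{-k}$, which belongs to $\mathcal P_{k-1}(D)$ and is mixing by induction.

Otherwise we bisect. If a side has length $a>4L_k$, write $D=D_1\cup D_2$, where that side has length $\lceil(a+L_k)/2\rceil$ in each $D_i$. The overlap $O=D_1\cap D_2$ is a $k$-box. After at most $2d$ successive bisections all sides are at most $4L_k$. It is therefore enough to pass from $D_1$ and $D_2$ to $D$.

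Suppose the profiles in $\mathcal P_k(D_1)$ and $\mathcal P_k(D_2)$ are $(K,B)$-mixing. Let $\zeta$ be $\varphi$ with a spot of order $k$ added in $O$. By (R1), there are functions $\kappa_i$ of $\omega$ and of the spins in $D\setminus D_i$ such that

$$\mathbb E_D^\zeta|g-\kappa_i|\le K\bigl(\varepsilon+\mathcal G_D(\zeta,B)\bigr),\qquad i=1,2.$$

Let $\tilde{\mathbb E}$ be obtained from $\mathbb E_D^\zeta$ by switching off $E(O)$. By (F2) and Lemma 4(i), these two expectations differ by at most $\varepsilon$ on any $[0,1]$-valued function of $\omega$ and the spins outside $O$.

Under $\tilde{\mathbb E}$, the spins in $D\setminus D_1$ and in $D\setminus D_2$ are independent given $\omega$. With $\kappa=\tilde{\mathbb E}[\kappa_2\,|\,\omega]$, Jensen's inequality gives $\tilde{\mathbb E}|\kappa_1-\kappa|\le\tilde{\mathbb E}|\kappa_1-\kappa_2|$. Hence

$$\mathbb E_D^\zeta|g-\kappa|\le2\,\mathbb E_D^\zeta|g-\kappa_1|+\mathbb E_D^\zeta|g-\kappa_2|+2\varepsilon,$$

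and $\zeta$ is $(5K,B)$-mixing.

At scale $k$ there are at most $2d+1$ successive steps. Each replaces $K$ by at most $10\max(K,K_k)$, and $B$ by at most $\max(B,B_k)+CL_k^{d-2}$. Combining the scales gives the result. ∎

## IV. Melting from rare hot spots

Put $L=L_n\asymp1/\delta$. Tile $\mathbb Z^d$ by cubes $V_z$ of side $2L$, indexed by $z\in\mathbb Z^d$, with the origin in $V_0$. Let $\sigma_z$ be translates of one spot of order $n$, with outer cube centred in $V_z$. Every edge heated by $\sigma_z$ has both ends in $V_z$.

A spot has to cross exponentially many tiles, so we cannot afford an error $\varepsilon$ at each one. We first confine the errors to local bad events, and then go around those events.

### A. Removing the exceptional configurations

Let $z,z'$ be neighbours and $U=V_z\cup V_{z'}$. The profiles $\sigma_z$, $\sigma_{z'}$ and $\zeta=\sigma_z\vee\sigma_{z'}$ belong to $\mathcal P_n(U)$. Let $K\le e^{C\log^2N}$ and $B\le CL^{d-2}$ be constants valid in both Propositions 6 and 7. For fixed disorder and boundary condition, define

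$$\pi=\nu_U^{\sigma_z}+\nu_U^{\sigma_{z'}}+\nu_U^\zeta,\qquad \mathcal L(g)=5Kq^B\sum_{\operatorname{ex}(\chi|\zeta)\le B}\nu_U^\chi(\nabla g).$$

The two propositions and (R3) show that every test function has a $\kappa(\omega)$ with

$$[\pi(|g-\kappa|)]_{1/2}\le5K\varepsilon+[\mathcal L(g)]_{1/2}. \tag{9}$$

Note that $K\varepsilon=o(1)$. The following argument is the usual one for extracting an expander from a graph.

**Lemma 8.** *There is a set $\mathcal C_U$ of configurations on $U$, depending only on the disorder on $E(U)$ and the cells adjacent to $U$, such that $[\pi(\mathcal C_U^c)]_{1/2}\le60K\varepsilon$. For each disorder and boundary condition, every real function $g$ has a number $\kappa$ with*

$$\pi\bigl(|g-\kappa|\,\mathbf 1_{\mathcal C_U}\bigr)\le4\mathcal L(g).$$

*Proof.* Let

$$\lambda(\omega)=\max_{\mathcal A}\bigl\{\min(\pi(\mathcal A),\pi(\mathcal A^c))-\mathcal L(\mathbf 1_{\mathcal A})\bigr\}\ge0.$$

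Apply (9) to the indicator of a maximizing set, chosen for each $\omega$. This gives $[\lambda]_{1/2}\le5K\varepsilon$. Write $|\pi|$ for the total mass. If $\lambda>|\pi|/12$, take $\mathcal C_U=\emptyset$.

Otherwise, let $\mathcal A_0$ be maximal under inclusion among the sets satisfying

$$4\mathcal L(\mathbf 1_{\mathcal A})\le\pi(\mathcal A)\le\tfrac23|\pi|.$$

The empty set is one of these. The definition of $\lambda$ gives $\pi(\mathcal A_0)/2\le\lambda+\pi(\mathcal A_0)/4$, so $\pi(\mathcal A_0)\le4\lambda\le|\pi|/3$. Take $\mathcal C_U=\mathcal A_0^c$. In both cases $\pi(\mathcal C_U^c)\le12\lambda$.

Suppose $\pi(\mathcal A\cap\mathcal C_U)\le\pi(\mathcal C_U)/2$. Then $\pi(\mathcal A\cup\mathcal A_0)\le\frac23|\pi|$, and $\mathcal L(\mathbf 1_{\mathcal A\cup\mathcal A_0})\le\mathcal L(\mathbf 1_{\mathcal A})+\mathcal L(\mathbf 1_{\mathcal A_0})$. Maximality of $\mathcal A_0$ forces

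$$\pi(\mathcal A\cap\mathcal C_U)\le4\mathcal L(\mathbf 1_{\mathcal A}).$$

Let $\kappa$ be a median of $g$ for $\pi$ restricted to $\mathcal C_U$. Apply the last inequality to $\{g>y\}$ for $y>\kappa$ and to $\{g<y\}$ for $y<\kappa$, and integrate over $y$. ∎

### B. From gradients to time

From now on $g=P_tf$, so $|g|\le1$. Let $\operatorname{Var}_i$ be the variance in spin $i$, given the disorder and all other spins. The spectral theorem bounds the Dirichlet form:

$$\mathcal D(g)=\sum_{\text{spins }i\text{ in }\Lambda_R}\mathbb E\operatorname{Var}_i(g)\le1/t. \tag{10}$$

A change of one cell consists of at most $N$ spin flips, during which the Gibbs weight changes by a factor at most $e^{CN}$. For $U\subset\Lambda_R$, the gradient in $U$ therefore satisfies $\mathbb E(\nabla g)^2\le e^{CN}/t$.

Extend the profiles on $E(U)$ by the value $\delta$. By (8), each profile $\chi$ occurring in $\mathcal L$ satisfies $\sum_e(\chi_e-\delta)^2\le\operatorname{ex}(\chi|\delta)\le CL^{d-2}$. Since the signs $\xi$ are independent,

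$$\mathbb E\Bigl(\frac{d\mathbb P^\chi}{d\mathbb P}\Bigr)^2=\prod_e\Bigl(1+\frac{b_K^2(\chi_e-\delta)^2}{1-b^2}\Bigr)^N\le e^{CNL^{d-2}}. \tag{11}$$

The number of profiles on $E(U)$ is $(n+2)^{|E(U)|}\le e^{NL^{d-2}}$, because $L\le4N^{1/3}$.

Average Lemma 8 using (F1), and apply Cauchy–Schwarz with (11). We obtain a function $\kappa_U$ of $\omega$ and the spins outside $U$ with the following properties. For each $\sigma\in\{\sigma_z,\sigma_{z'},\sigma_z\vee\sigma_{z'}\}$,

$$\mathbb P^\sigma(S_U\notin\mathcal C_U)=o(1),\qquad \mathbb E^\sigma\bigl[\,|g-\kappa_U|\,\mathbf 1\{S_U\in\mathcal C_U\}\bigr]\le\gamma, \tag{12}$$

where $S_U$ denotes the configuration in $U$ and $\gamma=e^{CNL^{d-2}}/\sqrt t$.

### C. Carrying a hot spot to the origin

We work in the plane of tiles $\Pi=\{z:z_3=\dots=z_d=0\}$. For $z\in\Pi$, let $z^+$ be its neighbour in the positive $d$-th direction. Spots will be found in the tiles $z^+$ and will travel in $\Pi$. We assume that all tiles used lie in $\Lambda_R$, and check this at the end.

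*Inserting a spot.* For $z\in\Pi$, obtain $S^z$ from $S$ by resampling $V_z$ according to $\mu_{V_z}^{\sigma_z}$. Use an independent random number for each $z$. Call $z$ *regular* if $Z_{V_z}^\delta\le2Z_{V_z}^{\sigma_z}$.

By (F2), the law of $(\omega,S^z)$ has density $Z_{V_z}^\delta/Z_{V_z}^{\sigma_z}$ with respect to $\mathbb P^{\sigma_z}$. By Lemma 4(i), this law is within $2\varepsilon$ of $\mathbb P^{\sigma_z}$ in total variation, and $z$ is regular except with probability $4\varepsilon$. Restricted to the event that $z$ is regular, the law is at most $2\mathbb P^{\sigma_z}$.

The same statements hold with $\mathbb P$ replaced by $\mathbb P^{\sigma_{z^+}}$ and $\mathbb P^{\sigma_z}$ replaced by $\mathbb P^{\sigma_z\vee\sigma_{z^+}}$, since $\sigma_{z^+}$ heats no edge of $E(V_z)$.

*Moving by one tile.* Call a bond $zz'$ of $\Pi$ *open* if both ends are regular and both $S^z_U$ and $S^{z'}_U$ lie in $\mathcal C_U$, where $U=V_z\cup V_{z'}$. These two configurations agree outside $U$, so they share the same $\mathcal C_U$ and $\kappa_U$. By (12), the bond is open with probability $1-o(1)$, and

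$$\mathbb E\bigl[\,|g(S^z)-g(S^{z'})|\,\mathbf 1\{zz'\text{ open}\}\bigr]\le4\gamma. \tag{13}$$

*Finding a spot.* Let $Y_z=d\mathbb P^{\sigma_{z^+}}/d\mathbb P$. This is a function of the signs $\xi$ on the edges heated by $\sigma_{z^+}$. Put $M=2\,\mathbb EY_z^2$, which is at most $e^{CNL^{d-2}}$ by (11). Using an independent coin, declare $z^+$ a *seed* with probability $Y_z\mathbf 1\{Y_z\le M\}/M$.

Markov's inequality gives $\mathbb P^{\sigma_{z^+}}(Y_z\le M)\ge1/2$. A seed therefore has probability $p\ge1/(2M)$. Conditionally on $z^+$ being a seed, the law of $(\omega,S)$ is at most $2\mathbb P^{\sigma_{z^+}}$.

Let $\mathsf A_z$ be the event that $z^+$ is a seed, $z$ is regular, and both $S_U$ and $S_U^z$ lie in $\mathcal C_U$, where now $U=V_z\cup V_{z^+}$. Apply (12) with $\sigma_{z^+}$ for $S$, and with $\sigma_z\vee\sigma_{z^+}$ for $S^z$. This gives

$$\mathbb P(\mathsf A_z)=(1-o(1))\,p,\qquad \mathbb E\bigl[\,|g(S)-g(S^z)|\,\mathbf 1_{\mathsf A_z}\bigr]\le6\gamma. \tag{14}$$

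*Percolation.* The underlying independent variables are the spins, the sets $A$, the signs $\xi$, the resampling numbers and the coins. Let $\mathcal F$ be generated by all of them except the coins and the signs $\xi$ on edges heated by some $\sigma_{z^+}$, $z\in\Pi$.

The open bonds are $\mathcal F$-measurable. Given $\mathcal F$, the events $\mathsf A_z$ depend on disjoint sets of variables, so they are independent. Their conditional probabilities $p_z$ satisfy $p_z\le p$, because the seeds are independent of $\mathcal F$. By (14) and Markov's inequality applied to $p-p_z$, we have $p_z\ge p/2$ with probability $1-o(1)$.

Call $z\in\Pi$ *good* if $p_z\ge p/2$ and its four bonds in $\Pi$ are open. This event depends only on variables within a bounded number of tiles of $z$. A finitely dependent site process on $\mathbb Z^2$, of fixed range and with density tending to one, dominates an independent process with density tending to one [19]. The origin therefore belongs to an infinite good cluster with probability $1-o(1)$.

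On that event, choose in an $\mathcal F$-measurable way a self-avoiding good path of $n_*=\lceil N/p\rceil$ sites starting at $0$. Except with conditional probability $e^{-N/2}$, the event $\mathsf A_z$ occurs at some site of the path. We can then pass from $S$ to $S^z$, and along the path to $S^0$. Sum (13) and (14) over all bonds and sites of $\Pi$ within distance $n_*$ of the origin. We obtain

$$\mathbb E\,|g(S)-g(S^0)|\le o(1)+Cn_*^2\gamma\le o(1)+e^{CNL^{d-2}}/\sqrt t. \tag{15}$$

All tiles in this sum lie in $\Lambda_R$ as soon as $R\ge\exp(CN\delta^{2-d})$.

*Conclusion.* Given $\omega$ and the spins outside $V_0$, the configurations $S$ and $S^0$ are independent. By (F2) and Lemma 4(i) with $h=f$,

$$\bigl|\mathbb E[f(S)\,g(S^0)]\bigr|\le\mathbb E\,|\mu_{V_0}^\delta(f)|\le\varepsilon. \tag{16}$$

Equations (2), (15) and (16) give $m_R(t)=o(1)$ for $t\ge\exp(CN\delta^{2-d})$. This completes Theorem 2(d). Letting $R\to\infty$ with (3) completes Theorem 1. ∎

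### D. Melting in a cavity

It remains to prove the upper bound in Theorem 2(c). For $R\ge8/\delta$ we have $V_0\subset\Lambda_R$. Write $\mu=\mu^\delta_{V_0}$.

Changing the cells of $V_0$ in lexicographic order cuts at most $CL^{d-1}$ edges at any stage. All weights lie between $e^{-CN}$ and $q$. In the notation of (7), we therefore have

$$\mu(r)\mu(r')\le e^{CNL^{d-1}}\mu(r^i)\mu(\bar r^i).$$

The canonical path argument [18] then gives, for every disorder and boundary condition,

$$\operatorname{Var}_\mu(g)\le e^{CNL^{d-1}}\sum_{\text{spins }i\text{ in }V_0}\mu(\operatorname{Var}_ig).$$

Using (10) and (16),

$$|m_R(t)|\le\mathbb E|\mu(f)|+\mathbb E|g-\mu(g)|\le\varepsilon+\bigl(e^{CNL^{d-1}}/t\bigr)^{1/2}.$$

This completes Theorem 2. ∎

## V. Discussion

For the model (1), with $N$ large and $N^{-1/3}\lesssim T-T_K\ll1$, the bulk relaxation time obeys $\log\tau\asymp N\Sigma^{-(d-2)}$. Two separate costs are of this order: the rarity of a hot spot of the point-to-set size, and the barrier to advance that spot by one layer. We close with some comments.

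**Why $\psi<\theta$ is possible.** The inequality $\psi\ge\theta$ describes a region that must rearrange without outside help. Theorem 2(c) confirms it in that setting. In the bulk, a typical region is reached by a hot spot before it has time to nucleate. The Adam–Gibbs exponent in three dimensions thus does not require $\theta=d/2$. Our exponents are those reported in [8], although we do not claim that the same mechanism has been established for a molecular liquid.

**The order of limits.** Fix a small $\delta>0$. If $N\to\infty$ in a fixed large cavity, $N^{-1}\log\tau$ is of order $\delta^{1-d}$, as in the quenched instanton calculations [6,7]. If the volume is sent to infinity first, it is of order $\delta^{2-d}$. The two limits therefore do not commute.

**A second length scale.** A cavity recovers the bulk relaxation time only when $\log R$ is of order $N\delta^{2-d}$. This size lies between two fixed positive powers of $\tau_\infty$, and is far larger than the point-to-set length. It would be interesting to know whether the four-point susceptibility $\chi_4$ also grows as a power of $\tau$ here, rather than logarithmically as suggested in [4] for the model simulated there. Our arguments do not decide this.

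**A divergence at fixed $N$?** We have not proved a Vogel–Fulcher divergence for a single fixed value of $N$. The excluded window $|T-T_K|\lesssim N^{-1/3}$ shrinks as $N$ grows, but is never empty. Very close to the transition, we expect the disorder to roughen and pin the faces of a hot spot, so that Lemma 5 would have to be replaced by an estimate on interface creep. We have also not shown that the upper and lower constants in the exponent agree, nor treated interactions with a bounded number of spins.

## References

[1] G. Adam and J. H. Gibbs, J. Chem. Phys. **43**, 139 (1965).

[2] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[3] J.-P. Bouchaud and G. Biroli, J. Chem. Phys. **121**, 7347 (2004).

[4] F. Krzakala and L. Zdeborová, *On melting dynamics and the glass transition. II. Glassy dynamics as a melting process*, J. Chem. Phys. **134**, 034513 (2011).

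[5] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981); Y. Ozeki, J. Phys. A **28**, 3645 (1995).

[6] S. Franz, *First steps of a nucleation theory in disordered systems*, arXiv:cond-mat/0412383.

[7] S. Franz, arXiv:cond-mat/0507585; M. Dzero, J. Schmalian and P. G. Wolynes, arXiv:cond-mat/0502011; S. Franz and G. Semerjian, arXiv:1009.5248.

[8] C. Cammarota, A. Cavagna, G. Gradenigo, T. S. Grigera and P. Verrocchio, arXiv:0906.3868.

[9] G. Biroli and J.-P. Bouchaud, *The RFOT theory of glasses: recent progress and open issues*, arXiv:2208.05866.

[10] A. Montanari and G. Semerjian, J. Stat. Phys. **125**, 23 (2006).

[11] X. Xia and P. G. Wolynes, Phys. Rev. Lett. **86**, 5526 (2001); M. Dzero, J. Schmalian and P. G. Wolynes, arXiv:0809.3988.

[12] T. Bodineau, B. Graham and M. Wouts, Probab. Theory Relat. Fields **157**, 955 (2013).

[13] N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli, Probab. Theory Relat. Fields **140**, 459 (2008); I. Hartarsky, F. Martinelli and C. Toninelli, Probab. Theory Relat. Fields **185**, 993 (2023).

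[14] L. Bartholdi, I. Hartarsky and I. Mitrofanov, arXiv:2606.16259.

[15] S. Franz, G. Parisi and F. Ricci-Tersenghi, J. Phys. A **41**, 324011 (2008).

[16] D. Achlioptas and A. Coja-Oghlan, Proc. 49th IEEE FOCS, 793 (2008); F. Krzakala and L. Zdeborová, Phys. Rev. Lett. **102**, 238701 (2009).

[17] J. Spencer, *Counting extensions*, J. Combin. Theory Ser. A **55**, 247 (1990).

[18] M. Jerrum and A. Sinclair, SIAM J. Comput. **18**, 1149 (1989); F. Martinelli, *Lectures on Glauber dynamics for discrete spin models*, Lecture Notes in Math. **1717** (Springer, 1999).

[19] T. M. Liggett, R. H. Schonmann and A. M. Stacey, Ann. Probab. **25**, 71 (1997).
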